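# Sharp Bounds on the Variation Explained by Categorical Covariates in Wasserstein Regression of Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

## Summary

In Fréchet regression of multivariate Gaussian distributions, the Wasserstein F-statistic serves as an explained sum of squares. We ask what multiple of the total sum of squares it can be when the covariance matrices need not commute. For categorical covariates we determine the closure of the joint range of the explained, residual and total sums of squares in every dimension $d\ge2$. The explained sum is at most $(3+\sqrt5)/2$ times the total. For nested categorical covariates, the partial F-statistic is at least $-(1+\sqrt2)$ times the total. Both constants are best possible. They follow from a two-sided variance inequality for Gaussian barycenters that needs no eigenvalue condition. If all eigenvalues lie within a factor $6.85$ of one another, a categorical covariate never explains more than the total, but no factor above one prevents a negative partial statistic. For an arbitrary design and unrestricted dimension, we find the worst ratio of explained to total variation up to absolute constants.

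*Some key words:* Analysis of variance; Bures–Wasserstein barycenter; Fréchet regression; Variance inequality; Wasserstein F-test.

## 1. Introduction

Population-scale single-cell studies yield one covariance matrix of gene expression per donor, and one would like to know how much of the variation among these matrices is due to covariates. Auddy et al. (2024) represent each donor by a Gaussian distribution and apply the Fréchet regression of Petersen & Müller (2019). Their statistic $F_*$ adds up the squared Wasserstein distances from the fitted distributions to the overall barycenter. Their partial statistic $F_*^P$ is the increase in $F_*$ when covariates are added. For simultaneously diagonalizable matrices they obtain least squares formulas, according to which $F_*$ never exceeds the total sum of squares $T$, and $F_*^P$ is never negative.

Both statistics are defined without any assumption on eigenvectors. How much more than the total can a covariate then explain, and how much can be lost by adding a covariate? For categorical covariates, nested in the case of $F_*^P$, we prove

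$$
F_*\le\frac{3+\sqrt5}{2}\,T,\qquad F_*^P\ge-(1+\sqrt2)\,T,
$$

and show that neither constant can be improved, even with two genes. The first constant is the square of the golden ratio. It is specific to Gaussian outcomes: for arbitrary distributions the best constant is 4.

Let $W$ be the residual sum of squares. For univariate densities, Petersen et al. (2021) establish a population version of the identity $T=F_*+W$ under their regression model. In spaces of nonpositive curvature, the variance inequality of Sturm (2003) gives $F_*\le T-W$ for categorical covariates. Wasserstein space has nonnegative curvature, and there this inequality is reversed.

We know of three earlier upper bounds that apply to categorical covariates. The triangle inequality gives $F_*\le(\sqrt T+\sqrt W)^2$. If all eigenvalues lie within a factor $\kappa$, the variance inequality of Chewi et al. (2020) gives $F_*\le\kappa^{1/2}(T-W)$. Under the same condition, the bound on the hugging function in Le Gouic et al. (2023) gives $F_*\le T-W+(\kappa^{1/2}-\kappa^{-1/2})W$. We replace the first bound by the optimal one that is free of $\kappa$. We also reduce the coefficient in the third to $(\kappa^{1/4}-\kappa^{-1/4})^2$, which is optimal within a factor of two.

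Other related work concerns inference and computation. Xu & Li (2024, 2025) develop asymptotic tests for noncommuting covariance matrices under eigenvalue conditions. Dubey & Müller (2019) and Song et al. (2026) base tests on values of the Fréchet objective. Nguyen & Uribe (2026) study the optimization problem with signed weights. Our results are deterministic, so they apply equally to true and to estimated covariance matrices.

## 2. Fréchet Regression with Gaussian Outcomes

### 2.1. *Wasserstein distance and barycenters*

Gaussian distributions on $\mathbb R^d$ are allowed to be singular. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm. A *root* of $\Sigma$ is a $d\times d$ matrix $Y$ with $YY^\top=\Sigma$. We use the standard formulas (see Bhatia et al., 2019)

$$
d_W^2\{N(\mu,\Sigma),N(\mu',\Sigma')\}=\|\mu-\mu'\|^2+\operatorname{tr}(\Sigma+\Sigma')-2f(\Sigma,\Sigma'),
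$$

$$
f(\Sigma,\Sigma')=\operatorname{tr}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}=\max\langle Y,Y'\rangle. \tag{1}
$$

The maximum is over roots of $\Sigma$ and $\Sigma'$, one of which may be held fixed. It is attained exactly when $Y^\top Y'$ is symmetric and positive semidefinite. For $d=2$,

$$
f(\Sigma,\Sigma')^2=\operatorname{tr}(\Sigma\Sigma')+2(\det\Sigma\det\Sigma')^{1/2}. \tag{2}
$$

We identify a centered Gaussian distribution with its covariance matrix.

Let $P_i=N(\mu_i,\Sigma_i)$, and let $w_i\ge0$ sum to one. A barycenter is a Gaussian minimizer of $\sum_iw_id_W^2(\cdot,P_i)$. If the $\Sigma_i$ are positive definite, it is unique (Agueh & Carlier, 2011, Theorem 6.1). Its mean is $\sum_iw_i\mu_i$, and its covariance is the only positive definite solution of

$$
\Sigma_*=\sum_iw_i(\Sigma_*^{1/2}\Sigma_i\Sigma_*^{1/2})^{1/2}. \tag{3}
$$

Let $A_i$ be the transport matrix from $\Sigma_*$ to $\Sigma_i$, that is, the positive definite solution of $A_i\Sigma_*A_i=\Sigma_i$. Then (3) is equivalent to $\sum_iw_iA_i=I$.

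### 2.2. *Sums of squares*

Let $X_1,\ldots,X_n\in\mathbb R^p$ have mean $\bar X$ and invertible covariance matrix $\widehat\Sigma_X$, with divisor $n$. The regression weights

$$
w_{ij}=n^{-1}\{1+(X_i-\bar X)^\top\widehat\Sigma_X^{-1}(X_j-\bar X)\}
$$

form the usual hat matrix $H$, an orthogonal projection of rank $p+1$ with unit row sums. The fit $P_*(X_j)$ is any Gaussian minimizer of $\sum_iw_{ij}d_W^2(\cdot,P_i)$. One exists because this objective is continuous and coercive. Fix an equally weighted barycenter $P_0$, and put

$$
F_*=\sum_id_W^2\{P_*(X_i),P_0\},\quad W=\sum_id_W^2\{P_i,P_*(X_i)\},\quad T=\sum_id_W^2(P_i,P_0).
$$

We call the design *categorical* if $H$ averages within the groups of a partition of the individuals. This is the case when the covariates code one factor, or several factors with all their interactions. The fits are then the group barycenters, and $W\le T$.

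These are exactly the designs with all $w_{ij}\ge0$. Indeed, by the Perron–Frobenius theorem, each irreducible block of a nonnegative hat matrix has rank one.

## 3. Range of the Wasserstein F-statistic

### 3.1. *A two-sided variance inequality*

**Theorem 1.** *Let $P_*$ be any barycenter of Gaussian distributions $P_i$ with weights $w_i\ge0$, and let $Q$ be any Gaussian distribution. Put*

$$
V=\sum_iw_id_W^2(P_i,P_*),\qquad G=\sum_iw_id_W^2(P_i,Q)-V .
$$

*Then*

$$
G\le d_W^2(P_*,Q)\le V+(\sqrt V+\sqrt G)^2. \tag{4}
$$

In Euclidean space the middle term equals $G$. The lower bound is the known consequence of nonnegative curvature, and the upper bound is our contribution. Taking $G=0$ shows that the set of barycenters has squared diameter at most $2V$.

### 3.2. *The exact range*

**Theorem 2.** *For every categorical design,*

$$
T-W\le F_*\le T+W+2\{W(T-W)\}^{1/2}, \tag{5}
$$

*and hence $F_*\le\frac12(3+\sqrt5)T$. For each $d\ge2$, the closure of the set of attainable pairs $(W/T,F_*/T)$ is*

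$$
\bigl\{(x,y):0\le x\le1,\ \ 1-x\le y\le1+x+2\sqrt{x(1-x)}\bigr\}.
$$

*The same closure is obtained with one binary covariate, zero means and positive definite covariance matrices. In particular, the constant $(3+\sqrt5)/2$ is best possible.*

*Remark 1.* (Two coefficients of determination) The Fréchet coefficient $R^2=1-W/T$ and the ratio $F_*/T$ agree in least squares. Here they satisfy

$$
R^2\le F_*/T\le2-R^2+2\{R^2(1-R^2)\}^{1/2}.
$$

Thus $F_*/T$ can be arbitrarily close to 2 while $R^2$ is arbitrarily close to 0.

*Remark 2.* (Exact decomposition) For positive definite $\Sigma_i$, the proof identifies when $T=F_*+W$. This holds if and only if, for each $i$, the transport matrices from $P_*(X_i)$ to $P_i$ and to $P_0$ commute. Simultaneous diagonalizability is sufficient.

The Gaussian assumption cannot be removed.

**Proposition 1.** *If outcomes and barycenters range over all distributions on $\mathbb R^2$ with finite second moments, the supremum of $F_*/T$ over categorical designs and outcomes is 4.*

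## 4. Range of the Partial F-statistic

Write $X=(X^{(1)},X^{(2)})$. Let $F_*^{(1)}$ and $W^{(1)}$ be computed from $X^{(1)}$ alone, with the same $P_0$. The partial statistic is $F_*^P=F_*-F_*^{(1)}$. We call the design *nested categorical* if the designs of $X^{(1)}$ and of $X$ are both categorical. The second partition then refines the first.

**Theorem 3.** *For every nested categorical design,*

$$
-(1+\sqrt2)\,T\le F_*^P\le\frac{3+\sqrt5}{2}\,T .
$$

*For each $d\ge2$ both constants are best possible, even with zero means and positive definite covariance matrices.*

*Example 1.* Take three centered outcomes $\Sigma_i=y_iy_i^\top$, with $y_1=(5,4)^\top$, $y_2=(5,-4)^\top$ and $y_3=(0,7)^\top$. The overall barycenter is $\operatorname{diag}(0,25)$, and that of the first two outcomes is $\operatorname{diag}(25,0)$. Hence $T=56$, whereas the indicator of the third individual explains $104$. Adding a covariate that separates the first two individuals gives a perfect fit, and its partial statistic is $56-104=-48$.

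## 5. Well-conditioned Covariance Matrices

The extremal configurations above are nearly singular. We now suppose that the eigenvalues of all the $\Sigma_i$ lie in one interval $[\lambda,\kappa\lambda]$, where $\lambda>0$ and $\kappa>1$. Define

$$
\omega(\kappa)=(\kappa^{1/4}-\kappa^{-1/4})^2,\qquad \omega_0(\kappa)=\frac{(\kappa-1)^2}{2\kappa^{1/2}(\kappa+1)} .
$$

The ratio $\omega_0/\omega=(\kappa^{1/2}+1)^2/\{2(\kappa+1)\}$ exceeds $1/2$ and tends to 1 as $\kappa\downarrow1$.

**Theorem 4.** *Under this eigenvalue condition, the following hold.*

*(i) For every categorical design, $F_*\le T-W+\omega(\kappa)W$. In particular, $F_*\le T$ when $\kappa\le(7+3\sqrt5)/2\approx6.854$.*

*(ii) For $d\ge2$, the coefficient $\omega(\kappa)$ cannot be replaced by a number below $\omega_0(\kappa)$. In particular, $F_*>T$ is possible when $\kappa\ge8.36$.*

*(iii) For every $\kappa>1$ and $d\ge2$, there are outcomes and a nested categorical design with $F_*^P<0$.*

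*Remark 3.* (Loss of power) In part (iii), adding $X^{(2)}$ changes the fit, so the hypothesis of no partial effect is false. Suppose that $F_*^P$ is computed from the individual sample means and covariance matrices. As the number of cells per individual grows, it converges to a negative number. Every test that rejects above a nonnegative critical value then has power tending to zero. This concerns the general definition of $F_*^P$. The estimator of Auddy et al. (2024) first imposes a common eigenbasis and is nonnegative by construction.

## 6. General Vector Covariates

For other designs some weights are negative. Let $\rho$ be the spectral norm of the matrix $|H|=(|w_{ij}|)$. Then $1\le\rho^2\le\sum_{i,j}w_{ij}^2=p+1$, and $\rho=1$ for categorical designs.

**Theorem 5.** *For every design, $F_*\le4\rho^2T$. Conversely, for every design there are a dimension $d$ and centered outcomes with diagonal positive definite covariance matrices such that $T>0$ and*

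$$
F_*\ge\rho^2T/400
$$

*for every choice of the fits. For the design that lists $\{-1,1\}^p$ and any $\kappa>1$, there are such diagonal outcomes with eigenvalues within a factor $\kappa$ and $F_*/T\ge c_\kappa p$, where $c_\kappa>0$ depends only on $\kappa$.*

*Remark 4.* (Shared eigenvectors) For diagonal outcomes, the best diagonal fit is found by regressing the standard deviations and taking positive parts, and it explains at most $T$. Theorem 5 therefore shows that, with negative weights, the global minimizer need not share the eigenvectors of the outcomes. In such cases it differs from the closed form in equation (12) of Auddy et al. (2024).

## 7. Discussion

The Wasserstein F-statistic can exceed the total variation for two separate reasons. For categorical covariates the cause is noncommutativity, and (5) describes its full effect. Negative weights can produce a ratio of order $p$, even for commuting outcomes. If a proportion of explained variation is wanted for categorical covariates, $1-W/T$ is the safer summary, since it lies in $[0,1]$ and cannot decrease under refinement.

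Several questions remain open. Our extremal designs contain one large group, and we have not found the best constants for prescribed group sizes. The largest $\kappa$ that guarantees $F_*\le T$ for categorical designs is located only between $6.85$ and $8.36$. Finally, the constants in Theorem 5 are not claimed to be sharp, and its construction uses $d=2^n$.

## 8. Appendix - Proofs

Throughout, let

$$
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$

Positive definite examples with $d=2$ extend to $d>2$ by appending an identity block, in view of (1) and (3). We first record four elementary facts.

*Continuity.* Suppose that finitely many outcomes converge and their nonnegative weights are fixed. Their barycenters stay bounded, and every limit point is a barycenter of the limiting outcomes. This follows from continuity and coercivity of the objective.

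*A metric bound.* Let $P_*$ minimize $\sum_iw_id_W^2(\cdot,P_i)$, where the real weights sum to one. For a competitor $Q$, put $D=d_W(P_*,Q)$ and $r_i=d_W(P_i,Q)$. The triangle inequality gives $|d_W^2(P_*,P_i)-r_i^2-D^2|\le2Dr_i$. Since $\sum_iw_i\{d_W^2(P_*,P_i)-r_i^2\}\le0$, we obtain

$$
d_W(P_*,Q)\le2\sum_i|w_i|\,d_W(P_i,Q). \tag{6}
$$

This argument does not use normality.

*Anchoring.* To $n_0$ grouped individuals, add a further group of $N$ copies of $Q$. The new group has fit $Q$, and $W$ is unchanged. By (6), $d_W(P_0,Q)=O(1/N)$. Hence, as $N\to\infty$,

$$
T\to\sum_{i\le n_0}d_W^2(P_i,Q),\qquad F_*\to\sum_{i\le n_0}d_W^2\{P_*(X_i),Q\}. \tag{7}
$$

We call this limit *anchoring at $Q$*.

*Rank-one outcomes.* The roots of $y_iy_i^\top$ are $y_ia_i^\top$ with $\|a_i\|=1$. Minimize $\sum_{i\le k}\|M-y_ia_i^\top\|^2$ jointly over $M$ and the $a_i$. This shows that the equally weighted barycenters are the matrices $MM^\top$, where $M=k^{-1}\sum_iy_ia_i^\top$ and the $a_i$ maximize $\sum_{i<j}(y_i^\top y_j)(a_i^\top a_j)$.

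For the pair $y_1=u+v$, $y_2=u-v$ we have $y_1^\top y_2=\|u\|^2-\|v\|^2$ and

$$
MM^\top=\theta uu^\top+(1-\theta)vv^\top,\qquad\theta=(1+a_1^\top a_2)/2. \tag{8}
$$

Thus $\theta=1$ if $\|u\|>\|v\|$, and $\theta=0$ if $\|u\|<\|v\|$. Every $\theta\in[0,1]$ occurs if the norms are equal.

For the overall barycenter in Example 1, we maximize $9a_1^\top a_2+28a_3^\top(a_1-a_2)$. With $s=\|a_1-a_2\|$ this is at most $9(1-s^2/2)+28s$, which increases on $[0,2]$. So $a_1=-a_2=a_3$, which gives $\operatorname{diag}(0,25)$.

The main step is the following lemma. For $V=0$ it reduces to the dual bound on $f$ that goes back to Alberti (1983). When $K$ is the transport matrix from $\Sigma_*$ to $\Theta$, it is an averaged form of the hugging bound of Le Gouic et al. (2023). We need it for arbitrary $K$, so that the spectrum of that matrix can be truncated.

**Lemma 1.** *In Theorem 1, let all distributions be centered and nonsingular, with $P_*=N(0,\Sigma_*)$ and $Q=N(0,\Theta)$. If $K$ is symmetric with eigenvalues in $[\ell,L]$, where $\ell>0$, then*

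$$
G\ge\operatorname{tr}\{(I-K)\Sigma_*\}+\operatorname{tr}\{(I-K^{-1})\Theta\}-(L-\ell)V .
$$

*Proof.* Put $M=\Sigma_*^{1/2}$ and $Y_i=A_iM$. By (1), $d_W^2(\Sigma_i,\Sigma_*)=\|Y_i-M\|^2$. Since $\sum_iw_iA_i=I$,

$$
C:=\sum_iw_i\Sigma_i-\Sigma_*=\sum_iw_i(A_i-I)\Sigma_*(A_i-I)\succeq0,\qquad\operatorname{tr}C=V. \tag{9}
$$

The positivity of $C$ is known (Bhatia et al., 2019). It follows from (9) that

$$
G=\operatorname{tr}(\Sigma_*+\Theta)-2\sum_iw_if(\Sigma_i,\Theta). \tag{10}
$$

Choose roots $B_i$ of $\Theta$ with $\langle Y_i,B_i\rangle=f(\Sigma_i,\Theta)$, and put $D_i=K^{-1}B_i$. The matrix $\Xi=D_iD_i^\top=K^{-1}\Theta K^{-1}$ does not depend on $i$. Both $A_i$ and $K-\ell I$ are positive semidefinite, so

$$
\begin{aligned}
2f(\Sigma_i,\Theta)&=2\ell\langle A_iM,D_i\rangle+2\langle Y_i,(K-\ell I)D_i\rangle\\
&\le\ell\operatorname{tr}\{A_i(\Sigma_*+\Xi)\}+\operatorname{tr}\{(K-\ell I)(\Sigma_i+\Xi)\}.
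\end{aligned}
$$

Averaging over $i$ gives

$$
2\sum_iw_if(\Sigma_i,\Theta)\le\operatorname{tr}(K\Sigma_*)+\operatorname{tr}(K^{-1}\Theta)+\operatorname{tr}\{(K-\ell I)C\}.
$$

The last term is at most $(L-\ell)V$ by (9). Now apply (10). □

*Proof of Theorem 1.* Write $\Delta=d_W^2(P_*,Q)$. We show that

$$
G\le\Delta\le\Bigl(1+\frac1\ell\Bigr)V+\frac{G}{1-\ell}\qquad(0<\ell<1). \tag{11}
$$

Taking the infimum over $\ell$ gives (4). The means contribute the same nonnegative amount to $G$ and to $\Delta$, and a nonnegative amount to $V$. We may therefore take all means to be zero.

First suppose that the $\Sigma_i$ and $\Theta$ are positive definite. Let $S$ be the transport matrix from $\Sigma_*$ to $\Theta$, so that $\Delta=\operatorname{tr}\{(I-S)^2\Sigma_*\}$. Since $\sum_iw_iY_i=M$,

$$
V+G\le\sum_iw_i\|Y_i-SM\|^2=V+\Delta .
$$

Equality holds exactly when $MA_iSM$ is symmetric and positive semidefinite whenever $w_i>0$, that is, when these $A_i$ commute with $S$. This proves the lower bound and the criterion in Remark 2.

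For the upper bound, let $k(s)$ be the point of $[\ell,1/\ell]$ nearest to $s$. Apply Lemma 1 with $K=k(S)$. Since $\Theta=S\Sigma_*S$,

$$
G+(1/\ell-\ell)V\ge\operatorname{tr}\{g(S)\Sigma_*\},\qquad g(s)=1-k(s)+s^2\{1-1/k(s)\}.
$$

Explicitly,

$$
g(s)=\begin{cases}(1-\ell)(1-s^2/\ell)\ \ge\ (1-\ell)(1-s),&0<s<\ell,\\ (1-s)^2,&\ell\le s\le1/\ell,\\ (1-\ell)(s^2-1/\ell)\ \ge\ (1-\ell)(s^2-s),&s>1/\ell.\end{cases}
$$

In each case $g(s)\ge(1-\ell)(1-s)^2$. Hence $G+(1/\ell-\ell)V\ge(1-\ell)\Delta$, which is (11).

In general, let $\Sigma_*$ be any barycenter. Add it as an outcome of weight $\eta\in(0,1)$, and multiply the other weights by $1-\eta$. It is now the unique barycenter. Add $\delta I$ to every outcome and to $\Theta$, and apply the positive definite case. By continuity, letting $\delta\downarrow0$ and then $\eta\downarrow0$ proves (11). □

*Proof of Theorem 2.* Apply (11) to each group with $Q=P_0$, multiply by the group size, and add:

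$$
T-W\le F_*\le\Bigl(1+\frac1\ell\Bigr)W+\frac{T-W}{1-\ell}. \tag{12}
$$

The infimum over $\ell$ gives (5). At $\ell=(\sqrt5-1)/2$, both coefficients equal $(3+\sqrt5)/2$.

For the converse, fix $0<z<1$ and $\beta\ge1$. For $0<u<1$, let the first group consist of

$$
\Sigma_\pm=(I\pm uJ)\Sigma_*(I\pm uJ),\qquad\Sigma_*=\operatorname{diag}(1-z^2,z^2).
$$

The transport matrices $I\pm uJ$ average to $I$, so the group barycenter is $\Sigma_*$. Anchor at $\operatorname{diag}(\delta,\beta^2)$, and then let $\delta\downarrow0$ and $u\uparrow1$. The outcomes $\Sigma_\pm$ tend to $y_\pm y_\pm^\top$ with $y_\pm=(1,\pm1)^\top$. By (7),

$$
W/2\to1,\qquad T/2\to1+(\beta-1)^2,\qquad F_*/2\to1+\beta^2-2\beta z .
$$

As $z$ varies, the last limit fills the open interval from $(\beta-1)^2$ to $1+\beta^2$. These endpoints are the two bounds in (5), divided by 2. As $\beta$ varies, the limit of $W/T$ fills $(0,1]$. This gives the stated closure. Taking $z\downarrow0$ and $\beta=(1+\sqrt5)/2$ gives $F_*/T\to(3+\sqrt5)/2$. □

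*Proof of Proposition 1.* Inequality (6) and Jensen's inequality give $F_*\le4T$.

Identify $\mathbb R^2$ with $\mathbb C$, and let $P(z)$ be uniform on the $q$ points $ze^{2\pi\mathrm ik/q}$. Matching each point to a nearest point shows that

$$
d_W\{P(z),P(z')\}=\min_k|z-z'e^{2\pi\mathrm ik/q}|.
$$

Let the first group be $P(e^{\pm\mathrm i\theta})$, with $0<\theta<\pi/(2q)$. A barycenter of two distributions is the law of the midpoint of an optimal coupling. Here that coupling is unique, so the barycenter is $P(\cos\theta)$. Anchoring at $P(e^{\mathrm i\pi/q})$ gives

$$
F_*/T\to|\cos\theta-e^{\mathrm i\pi/q}|^2\big/|e^{\mathrm i\theta}-e^{\mathrm i\pi/q}|^2 .
$$

This tends to 4 as $\theta\uparrow\pi/(2q)$ and then $q\to\infty$. □

*Proof of Theorem 3.* The upper bound follows from $F_*^P\le F_*$. For its sharpness, take two copies of a positive definite data set from Theorem 2. Let $X^{(1)}$ indicate the copy, and let $X$ code both the copy and the group. Then $F_*^{(1)}=0$, while $F_*/T$ is unchanged.

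For the lower bound, refinement gives $W\le W^{(1)}$, so $F_*\ge T-W^{(1)}$. Applying (12) to $F_*^{(1)}$ yields

$$
-F_*^P\le\Bigl(1+\frac1\ell\Bigr)W^{(1)}+\frac{\ell}{1-\ell}\,(T-W^{(1)}).
$$

At $\ell=1/\sqrt2$, both coefficients equal $1+\sqrt2$.

For sharpness, let $e_1,e_2$ be the standard basis, and let $v_1\ne v_2$ be unit vectors close to $e_2$. For $t\ge1$ and $h=1,2$, let subgroup $h$ consist of the two matrices $yy^\top$ with $y=e_1\pm tv_h$. The covariate $X^{(1)}$ indicates the union of the subgroups, and $X^{(2)}$ indicates subgroup 1.

At $t=1$, (8) shows that the barycenters of subgroup $h$ form the segment from $e_1e_1^\top$ to $v_hv_h^\top$. These segments meet only at $e_1e_1^\top$, because the three rank-one matrices are linearly independent. This common minimizer is therefore the unique barycenter of the union. For $t>1$, subgroup $h$ has the unique barycenter $t^2v_hv_h^\top$. By continuity, every barycenter of the union still tends to $e_1e_1^\top$ as $t\downarrow1$.

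Add $\delta I$ to the four outcomes and anchor at $2e_2e_2^\top+\delta I$. Then let $\delta\downarrow0$, $t\downarrow1$ and $v_1,v_2\to e_2$, in that order, passing to subsequences if necessary. We obtain

$$
T/4\to4-2\sqrt2,\qquad F_*/4\to3-2\sqrt2,\qquad F_*^{(1)}/4\to3 .
$$

Hence $F_*^P/T\to-2\sqrt2/(4-2\sqrt2)=-(1+\sqrt2)$. □

*Proof of Theorem 4.* (i) We may take zero means and $\lambda=1$. By (3) and operator monotonicity of the square root, each barycenter satisfies $\Sigma_*^{1/2}\preceq\Sigma_*\preceq\kappa^{1/2}\Sigma_*^{1/2}$. Its eigenvalues therefore lie in $[1,\kappa]$.

Fix a group, let $\Theta$ be the overall barycenter, and use the notation of Lemma 1. For a member $i$, put $E=Y_i-M$ and $M_t=M+tE$, where $0\le t\le1$. The matrices $M^\top M$, $M^\top Y_i$ and $Y_i^\top Y_i$ are symmetric with eigenvalues in $[1,\kappa]$. So is their convex combination $M_t^\top M_t$. Also, $M_t^\top E$ is symmetric.

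Let $h(t)=f(M_tM_t^\top,\Theta)=\langle M_t,B_t\rangle$, where $B_t$ is the maximizing root of $\Theta$. This root is smooth in $t$, by smoothness of the polar decomposition of invertible matrices. Since $M_t^\top B_t$ is symmetric and positive definite, so is $S_t=B_tM_t^{-1}$. The singular values of $B_t$ and $M_t$ lie in $[1,\kappa^{1/2}]$, so the eigenvalues of $S_t$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

We have $B_t'=B_t\Omega_t$ with $\Omega_t$ antisymmetric. Moreover, $\langle M_t,B_t\Omega\rangle=0$ for every antisymmetric $\Omega$, so $h'(t)=\langle E,B_t\rangle$. Differentiate the identity $\langle M_t,B_t\Omega\rangle=0$ with $\Omega$ fixed, and then set $\Omega=\Omega_t$. With $N_t=M_t\Omega_t$, this gives

$$
h''(t)=\langle E,S_tN_t\rangle=\langle N_t,S_tN_t\rangle .
$$

Symmetry of $M_t^\top E$ gives $\langle E,N_t\rangle=0$. By the Cauchy–Schwarz inequality,

$$
h''(t)=\langle E,(S_t-I)N_t\rangle\le\|(S_t^{1/2}-S_t^{-1/2})E\|\,h''(t)^{1/2}.
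$$

Thus $h''(t)\le\omega(\kappa)\|E\|^2$, and Taylor's theorem gives

$$
f(\Sigma_i,\Theta)\le f(\Sigma_*,\Theta)+\langle Y_i-M,B_0\rangle+\tfrac12\omega(\kappa)\|Y_i-M\|^2 .
$$

The root $B_0$ does not depend on $i$, so the linear terms average to zero. By (10), $\Delta\le G+\omega(\kappa)V$. Summing over groups proves the bound. Finally, $\omega(\kappa)\le1$ exactly when $\kappa^{1/4}\le(1+\sqrt5)/2$.

(ii) Fix $1<a<\kappa^{1/2}$. Put $\Sigma_*=\operatorname{diag}(a^2,1)$, take the group $\Sigma_\pm=(I\pm uJ)\Sigma_*(I\pm uJ)$, and anchor at $\Theta=\operatorname{diag}(1,a^2)$. For small $u>0$, all eigenvalues lie within a factor $\kappa$. By (2),

$$
f(\Sigma_\pm,\Theta)^2=4a^2+u^2(a^2-1)^2,\qquad f(\Sigma_*,\Theta)=2a,\qquad V=u^2(1+a^2).
$$

The anchored limit of $(F_*+W-T)/W$ is $(\Delta-G)/V=2\{f(\Sigma_+,\Theta)-2a\}/V$. As $u\downarrow0$, this tends to $\omega_0(a^2)$. Now let $a\uparrow\kappa^{1/2}$. The inequality $\omega_0(\kappa)>1$ is equivalent to $\kappa^{1/2}+\kappa^{-1/2}>1+\sqrt5$, which holds for $\kappa\ge8.36$.

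(iii) For small $u,\eta>0$, put $A_\pm=I+\eta Z\pm uJ$ and $A_0=I-\eta Z$. Let subgroup 1 consist of $A_+^2$ and $A_-^2$, and subgroup 2 of two copies of $A_0^2$. Define the covariates as in the last construction in the proof of Theorem 3. The union has barycenter $I$, because $A_++A_-+2A_0=4I$.

Conjugation by $Z$ interchanges the members of subgroup 1, so their barycenter is a diagonal matrix $\operatorname{diag}(x_1^2,x_2^2)$. By (2), the positive vector $x$ minimizes $\|x\|^2-2(x^\top\Gamma x)^{1/2}$, where

$$
\Gamma=(1+\eta^2+u^2)I+2\eta Z+(1-\eta^2-u^2)J .
$$

Thus $x$ is the leading eigenvector of $\Gamma$, with squared length equal to the leading eigenvalue. For fixed $u$, this gives $x_1^2+x_2^2=2+O(\eta^2)$ and $x_1^2-x_2^2=4\eta/(1-u^2)+O(\eta^2)$. Hence

$$
x=(1+\eta',\,1-\eta')^\top+O(\eta^2),\qquad\eta'=\eta/(1-u^2).
$$

Anchor at $(I+uZ)^2$. All the fits are diagonal, and (7) gives

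$$
F_*^P\to4\{(u-\eta')^2+(u+\eta)^2-2u^2\}+O(\eta^2)=-\frac{8u^3\eta}{1-u^2}+O(\eta^2).
$$

Choose $u$ small enough for the eigenvalue condition, then $\eta$ small, and finally the anchoring group large. □

*Proof of Theorem 5.* Apply (6) at each $X_j$ with $Q=P_0$, square and add. This gives $F_*\le4\rho^2T$.

The ratio $F_*/T=1$ is attainable for every design. Take $\Sigma_i=c_i^2I$, where $c_i$ is a nonconstant affine function of $X_i$ with values close to 1. Since $\sum_iw_{ij}c_i=c_j$, the objective at $X_j$ differs from $d_W^2(\cdot,\Sigma_j)$ by a constant, and the fit is exact.

For larger ratios we use a standard device from quantum information: tensor products of Pauli matrices can realize any pattern of commutation. Work on $(\mathbb R^2)^{\otimes n}$, so that $d=2^n$. Let $U_i$ act as $Z$ on factor $i$. Let $V_j$ act as $J$ on every factor $i$ with $w_{ij}>0$, which includes factor $j$. Both act as the identity on the other factors.

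Then $U_i$ and $V_j$ anticommute if $w_{ij}>0$ and commute otherwise. The matrices $U_i$, $V_j$ and $U_iV_j$ have trace zero. In particular, $\Pi_j=(I+V_j)/2$ is an orthogonal projection of rank $d/2$.

For $0<\varepsilon<1$ and a unit vector $r$ with positive entries, set

$$
\Sigma_i=d^{-1}r_i^2(I+\varepsilon U_i)^2,\qquad a=(1+\varepsilon^2)^{1/2}.
$$

These matrices are distinct, diagonal and positive definite. When $U_i$ and $V_j$ anticommute, $\Pi_jU_i\Pi_j=0$. Formula (1) therefore gives

$$
f(2\Pi_j/d,\Sigma_i)=\begin{cases}ar_i/\sqrt2,&w_{ij}>0,\\ r_i/\sqrt2,&w_{ij}\le0.\end{cases}
$$

Write a candidate fit as $t^2\Theta$, with $t\ge0$ and $\operatorname{tr}\Theta=1$. Up to a constant, its objective at $X_j$ is $t^2-2t\sum_iw_{ij}f(\Theta,\Sigma_i)$. Hence the square root $t_j$ of the trace of any fit is the positive part of $\max_\Theta\sum_iw_{ij}f(\Theta,\Sigma_i)$. Taking $\Theta=2\Pi_j/d$ gives

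$$
t_j\ge2^{-3/2}\sum_i\{(a+1)w_{ij}+(a-1)|w_{ij}|\}r_i .
$$

Since $H$ is positive semidefinite,

$$
\Bigl(\sum_jt_j^2\Bigr)^{1/2}\ge\sum_jr_jt_j\ge2^{-3/2}(a-1)\,r^\top|H|r .
$$

Let $\Sigma_0$ be the overall barycenter. By (9), $T+n\operatorname{tr}\Sigma_0=\sum_i\operatorname{tr}\Sigma_i=a^2$. The number $t_j$ is the distance from the fit to the zero matrix, so the triangle inequality gives $(\sum_jt_j^2)^{1/2}\le F_*^{1/2}+a$. Consequently,

$$
(F_*/T)^{1/2}\ge F_*^{1/2}/a\ge2^{-3/2}(1-1/a)\,r^\top|H|r-1. \tag{13}
$$

Take $\varepsilon$ close to 1 and $r$ close to a nonnegative leading eigenvector of $|H|$. Since $2^{-3/2}(1-2^{-1/2})>1/10$, the right side of (13) is then at least $\rho/10-1$. This is at least $\rho/20$ when $\rho\ge20$. When $\rho<20$, use the example with $F_*=T$.

For the design $\{-1,1\}^p$, we have $w_{ij}=(1+X_i^\top X_j)/n$. Take $r$ constant, and choose $\varepsilon$ so that $\{(1+\varepsilon)/(1-\varepsilon)\}^2=\kappa$. Then $r^\top|H|r=\mathbb E|\xi|$, where $\xi$ is a sum of $p+1$ independent symmetric signs. Hölder's inequality and $\mathbb E\xi^4\le3(p+1)^2$ give $\mathbb E|\xi|\ge\{(p+1)/3\}^{1/2}$. The last assertion follows from (13) for large $p$, and from the example with $F_*=T$ for the remaining $p$. □
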